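# LOCAL EIGENVALUE STATISTICS OF RANDOM MATRICES WITH A DEGENERATE RANK-ONE PATTERN OF VARIANCES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf A_n=(\mathbf a_{jl}/\sqrt n)$ be a real symmetric matrix with independent centered entries of variance $\sigma_j\sigma_l$, whose standardized entries have uniformly bounded moments of every order. The positive numbers $\sigma_j$ are arbitrary. We find all limits of the eigenvalue process at the origin, on the scale $1/\sum_j\sigma_j^{-1}$. The limit is the sine process exactly when no single term carries a positive fraction of this sum. The other limits belong to an infinite-dimensional family of point processes that do not depend on the entry distributions, and we give their intensities in closed form. The same family describes the spectrum at every energy at which the rows of comparable scale are few relative to the diverging number of rows of larger scale. For $\sigma_j=e^{-j\delta_n}$ with $n\delta_n\to\infty$, this gives a transition in the bulk at $\delta_n\asymp1$, from the sine process, through log-periodic processes, to isolated Cauchy eigenvalues.

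## 1. Introduction

We write $[n]=\{1,\dots,n\}$, $\mathbb R^*=\mathbb R\setminus\{0\}$, $\mathbb C^*=\mathbb C\setminus\{0\}$ and $\langle v\rangle=\sqrt{1+v^2}$. The imaginary unit is $\mathrm i$, and $F_I$ is the principal submatrix of $F$ indexed by $I$. Boldface marks the basic random objects, and $K$ is a constant that may change from line to line. For each $n$, take numbers $\Psi_n=(\sigma_1\ge\dots\ge\sigma_n>0)$, which may depend on $n$, and a real symmetric random matrix $\mathbf A_n=(\mathbf a_{jl}/\sqrt n)_{j,l=1}^n$ subject to the following conditions.

> **Assumption 1 (Independent centered entries).** The variables $\mathbf a_{jl}$, $j\le l$, are independent and have mean zero.
>
> **Assumption 2 (Rank-one variances).** $\operatorname{Var}\{\mathbf a_{jl}\}=\sigma_j\sigma_l$.
>
> **Assumption 3 (Standardized moments).** For every $p$, the variables $\mathbf x_{jl}=\mathbf a_{jl}/\sqrt{\sigma_j\sigma_l}$ are bounded in $L^p$, uniformly in $j,l,n$.

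### 1.1. Background and related work

Preciado and Rahimian [19] computed the limiting spectral moments of this ensemble for bounded entries, assuming that the power means of $\Psi_n$ converge and that $\sigma_1/\sigma_n=O(\log n)$. Their running example is an exponential pattern. We ask what individual eigenvalues do when the restriction on $\sigma_1/\sigma_n$ is removed, so that a few rows can matter at a given energy. Assumption 3 replaces boundedness, which would allow a row of very small variance to vanish with high probability.

For constant $\Psi_n$, sine statistics at a fixed energy are due to Bourgade, Erdős, Yau and Yin [5], and we claim nothing new in that case. Ajanki, Erdős and Krüger [2] proved bulk universality for Wigner-type matrices; for rank-one patterns, their hypotheses keep $\sigma_1/\sigma_n$ bounded. Patterns with zero blocks can have a singular density at the origin [15], and Ebke and Krüger [8] found the microscopic density there for Gaussian matrices with at most three block rows. The closest precedent for our criterion is due to Häggblom [10], who studies the smallest singular value of a random matrix multiplied by a deterministic one. The leading coefficient of its small-ball probability depends on the surviving weights of the inverse profile and on a diffuse remainder. We obtain full point processes, in the symmetric model, both at the origin and away from it.

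The limits are built from the matrix Cauchy ensemble. Brouwer [6] conjectured, in the language of scattering, that this ensemble universally describes resolvent blocks. This was proved for unitarily invariant ensembles in [9]; see [1] for the scalar case. We need a version that allows an unbounded diagonal potential, and we prove it as a tool. Bordering a Wigner matrix and applying a central limit theorem to the new row is the method of Huang [13]; see also [16]. Our symmetry argument is a local analogue of the characterization of Gaussian ensembles by independence and invariance [18]. He, Huang and Wang [11] combine a discrete symmetry with Gaussian rotation invariance in a related way for regular graphs.

### 1.2. Main result

The *Cauchy ensemble* $\mathbf C_k$ is the real symmetric $k\times k$ matrix with density proportional to $\det(1+C^2)^{-(k+1)/2}$. The *circular orthogonal ensemble* (COE) is the law of $\mathbf U\mathbf U^T$, where $\mathbf U$ is Haar distributed on $U(k)$. If $\phi_j\in(-\pi,\pi]$ are its eigenangles, the points $k\phi_j/2$ converge in law to a stationary process of intensity $1/\pi$ (see [14]), which we call $\mathrm{Sine}_1$.

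Let $\mathcal P$ be the set of functions on $\mathbb R^*$ of the form

$$\rho(x)=\frac1\pi\Big(\gamma+\frac{\gamma'}{x^2}+\sum_j\frac{t_j}{t_j^2+x^2}\Big),\qquad \gamma,\gamma'\ge0,\quad t_j>0,\quad\sum_j\min(t_j,t_j^{-1})<\infty.$$

Call $\rho$ *elementary* if $\gamma=\gamma'=0$ and the sum is finite. Elementary functions are dense in $\mathcal P$ for pointwise convergence (Appendix A).

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\mathbf A_n$. Given an energy $E=E_n>0$ and an index $N=N_n\le n$, put

$$t_{n,j}=\frac{\sigma_j}{E}\sqrt{\frac Nn},\qquad \kappa_n=\sum_{j\le N}\frac1{t_{n,j}}+\sum_{j>N}t_{n,j},\qquad \rho_n(x)=\frac1\pi\sum_{j=1}^n\frac{t_{n,j}}{t_{n,j}^2+x^2}.$$

One should think of $N$ as the number of rows whose scale exceeds $E$, and of $\kappa_n$ as a smoothed count of the rows whose scale is comparable to $E$.

**Theorem 1.** (Main result.) *There are point processes $\boldsymbol\Xi_\rho$, $\rho\in\mathcal P$, on $\mathbb R^*$ with the following properties.*

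*(a) $\boldsymbol\Xi_\rho$ has intensity $\rho$, and its law is continuous under pointwise convergence of $\rho$. For elementary $\rho$, it is the spectrum of $T^{1/2}\mathbf C_kT^{1/2}$, where $T=\operatorname{diag}(t_1,\dots,t_k)$. For $\rho\equiv1/\pi$, it is $\mathrm{Sine}_1$.*

*Now let Assumptions 1 to 3 hold and let $N\to\infty$.*

*(b) Suppose that $\kappa_n$ is bounded. The points $\lambda_l/E$ converge in law on $\mathbb R^*$ if and only if $\rho_n$ converges pointwise to some $\rho\in\mathcal P$, and the limit is then $\boldsymbol\Xi_\rho$. If $N=n$, this convergence holds on $\mathbb R$, with no limiting point at $0$.*

*(c) Suppose that $\kappa_n=o(N)$ and $\rho_n(1)\to\infty$. Then the points $\pi\rho_n(1)(\lambda_l/E-1)$ converge in law to $\mathrm{Sine}_1$.*

Part (a) determines the family. Thus, in the setting of (b), the limiting intensity determines the whole limiting law. No relation between the growth rates of $N$ and $n$ is required. Section 3 applies the theorem to the origin, where it covers every $\Psi_n$, and to exponential patterns.

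## 2. Proof of the main result

Let $\mathbf W=(\mathbf x_{jl}/\sqrt N)_{j,l=1}^n$. The points $\lambda_l/E$ are the zeros of

$$\zeta\mapsto\det\big(\mathbf W-\operatorname{diag}(\zeta/t_{n,j})\big).\tag{1}$$

We express (1) through one normalized resolvent $\Gamma$. We then show that all principal blocks of $\Gamma$ of a given size have the same limit, whatever the scales of their rows. This lets us replace any collection of individually negligible rows by any other collection of the same total weight.

### 2.1. Admissible matrices and moments

Let $\mathbf H=\mathbf W-V$, where $V=\operatorname{diag}(v_j)$ is real and deterministic. A sequence of such matrices, of any sizes $n$, is *admissible* if $N\to\infty$ and there are sets $\mathcal C\subset[n]$, called *cores*, with

$$|\mathcal C|/N\to1,\qquad\sum_{j\in\mathcal C}|v_j|+\sum_{j\notin\mathcal C}\langle v_j\rangle^{-1}=o(N).\tag{2}$$

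Deleting a set $I$ of boundedly many indices, without changing $N$, preserves admissibility. We mark such a deletion by the superscript $(I)$. A limit statement proved for all admissible sequences therefore holds for $\mathbf H^{(I)}$ uniformly in $I$.

For $\eta>0$, put $z=\mathrm i\eta/N$ and

$$G=G(\eta)=(\mathbf H-z)^{-1},\qquad m=N^{-1}\operatorname{tr}G,\qquad\Gamma=V+\langle V\rangle G\langle V\rangle.$$

The Schur complement formula reads

$$G_I=-(V_I+Q^I)^{-1},\qquad Q^I=z-\mathbf W_I+\mathbf W_{I,I^c}\,G^{(I)}\,\mathbf W_{I^c,I}.\tag{3}$$

**Lemma 1.** (Moments at the microscopic scale.) *For an admissible sequence and fixed $\eta$ and $p$, the variables $m$, $\Gamma_{jl}$ and $(\langle v_j\rangle\langle v_l\rangle)^{1/2}G_{jl}$ are bounded in $L^p$, uniformly in $j,l$ and large $n$.*

The proof is in Appendix B.

### 2.2. Preliminaries on the Cauchy ensemble

For a complex symmetric matrix $Z$ with $\operatorname{Im}Z\ge0$, let $s(Z)=(Z-\mathrm i)(Z+\mathrm i)^{-1}$. This is a contraction, and $s$ is a homeomorphism onto its image, with inverse $S\mapsto\mathrm i(1+S)(1-S)^{-1}$. It is classical that $s(\mathbf C_k)$ has the COE law [6, 12].

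The *graph* of $Z$ is $\{(p,q):p=Zq\}$. Equivalently, it is given by $p-\mathrm iq=s(Z)(p+\mathrm iq)$. A unitary matrix $U=U_1+\mathrm iU_2$, with $U_1,U_2$ real, acts on pairs by

$$(p,q)\mapsto(U_1p+U_2q,\;U_1q-U_2p).\tag{4}$$

This multiplies $p-\mathrm iq$ by $U$ and $p+\mathrm iq$ by $\bar U$. Hence (4) maps the graph of $Z$ onto that of $Z'$ exactly when $s(Z')=Us(Z)U^T$. Invariance under a subgroup of $U(k)$ always refers to the action $S\mapsto USU^T$.

**Lemma 2.** (Special unitary invariance suffices.) *Let $\mathbf S$ be an $SU(M)$-invariant random symmetric unitary matrix, with $M\ge2$. Then almost surely $\mathbf S=s(\mathbf Z)$ for a real symmetric $\mathbf Z$. The total variation distance between $\mathbf Z_{[k]}$ and $\mathbf C_k$ is at most a number $\varepsilon_{k,M}$ that tends to zero as $M\to\infty$.*

*Proof.* Every symmetric unitary matrix is $UU^T$, with $U$ determined up to a right orthogonal factor. The orbits of $SU(M)$ are therefore the level sets of the determinant, and an invariant law is determined by the law of $\det\mathbf S$. Each orbit contains a diagonal matrix without the eigenvalue $1$. So the real-analytic function $U\mapsto\det(1-USU^T)$ is nonzero almost everywhere on $SU(M)$, which proves the first claim.

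Next we use the factorization of Hua and Neretin [12, 17]. Write $\mathbf C_j=\left(\begin{smallmatrix}C&c\\c^T&a\end{smallmatrix}\right)$ and $y=(1+C^2)^{-1/2}c$, and define $\theta_j\in(-\pi/2,\pi/2)$ by $(1+|y|^2)\tan\theta_j=a-y^TCy$. Then

$$\det(1+\mathrm i\mathbf C_j)=\det(1+\mathrm iC)\,(1+|y|^2)(1+\mathrm i\tan\theta_j).$$

In the coordinates $(C,y,\theta_j)$, the density is proportional to

$$\det(1+C^2)^{-j/2}\,(1+|y|^2)^{-j}\cos^{j-1}\theta_j.$$

Thus the corners of $\mathbf C_M$ are Cauchy ensembles, the angles $\theta_{k+1},\dots,\theta_M$ are independent of one another and of the corner $\mathbf C_k$, and

$$\det s(\mathbf C_M)=(-1)^Me^{2\mathrm i(\theta_1+\dots+\theta_M)}.$$

Since $\sqrt j\,\theta_j$ converges with all moments to a standard Gaussian, $\mathbb Ee^{2\mathrm il\theta_j}=1-(2l^2+o(1))/j$ for each integer $l$. Every nonconstant Fourier coefficient of the density of $e^{2\mathrm i(\theta_{k+1}+\dots+\theta_M)}$ therefore tends to zero. These coefficients are dominated by the product of their first two factors, which is summable in $l$ by Parseval's identity. The density is hence uniformly within some $\varepsilon_{k,M}\to0$ of $1$.

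If $\det\mathbf S$ has density $g$ on the circle, then $\mathbf S$ has density $g(\det S)$ with respect to the COE. The density of $\mathbf Z_{[k]}$ with respect to $\mathbf C_k$ is then $\mathbb E\{g(\det s(\mathbf C_M))\mid\mathbf C_k\}$, which is within $\varepsilon_{k,M}$ of $1$. In general, apply this to $e^{\mathrm i\delta\mathbf u}\mathbf S$, with $\mathbf u$ independent and uniform on $[0,1]$, and let $\delta\to0$. Total variation distance is lower semicontinuous under weak convergence. □

### 2.3. Two rotation symmetries

Fix an admissible sequence and $\eta>0$. For tight sequences, $Z_n\simeq Z_n'$ means that the Prokhorov distance between the laws tends to zero.

For $3/N\le\epsilon\le1$, an *$\epsilon$-probe* is a real random vector $b$, independent of $\mathbf H$, with independent centered entries such that

- $\mathbb Eb(j)^2=1/N$ on $\mathcal C$, and $\mathbb Eb(j)^2\le1/N$ off $\mathcal C$;
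- $\mathbb Eb(j)^4\le\epsilon/N$ for all $j$.

**Lemma 3.** (Replacing probes.) *Let $B$ have $k$ columns, some being coordinate vectors and the others independent $\epsilon$-probes. Form $\tilde B$ by replacing the probes with independent Gaussian probes supported on $\mathcal C$. Then $B^TGB$ is bounded in $L^2$, and for every bounded $\varphi$ with three bounded derivatives,*

$$|\mathbb E\varphi(B^TGB)-\mathbb E\varphi(\tilde B^TG\tilde B)|\le K\sqrt\epsilon+o(1),$$

*uniformly in the choice of the coordinate vectors.*

*Proof.* We use Lemma 1 and (2) throughout. For probes $b,b'$, the conditional variance of $\sum_jG_{jj}b(j)b'(j)$ given $G$ is at most $\epsilon N^{-1}\sum_j|G_{jj}|^2$. We may thus replace this sum by $1_{\{b=b'\}}N^{-1}\sum_{j\in\mathcal C}G_{jj}$, at an $L^2$ cost of $K\sqrt\epsilon+o(1)$.

The remaining terms that involve probes are multiples of orthogonal multilinear monomials in the probe entries. Their sum is bounded in $L^2$, and the terms with a probe entry outside $\mathcal C$ contribute $o(1)$.

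What is left is affine in each $b(j)$, $j\in\mathcal C$. The coefficients are bounded multiples of entries $G_{ja}$ or of sums $\sum_{l\in\mathcal C\setminus\{j\}}G_{jl}b'(l)$, so they are bounded in $L^4$. Moreover, $\mathbb E|b(j)|^3\le\sqrt\epsilon/N$. By Taylor's formula, replacing one entry by a Gaussian changes the expectation by at most $K\sqrt\epsilon/N$. Summing over the entries, as in Lindeberg's method, finishes the proof. □

From now on, $J_k=(j_1,\dots,j_k)$ consists of the first $k$ terms of a uniformly random ordering of $\mathcal C$, independent of everything else.

**Lemma 4.** (Coordinates behave like probes.) *For every fixed $O\in O(k)$, we have $OG_{J_k}O^T\simeq G_{J_k}$. If $B=(b_1,\dots,b_c,e_{j_{c+1}},\dots,e_{j_k})$, where the $b_a$ are independent $\epsilon_n$-probes and $\epsilon_n\to0$, then $B^TGB\simeq G_{J_k}$.*

*Proof.* Given $J=J_k$, the columns of $\mathbf W_{J^c,J}$ are $O(1/N)$-probes for $\mathbf H^{(J)}$. Also $V_J$, $\mathbf W_J$ and $z$ tend to zero in probability. Lemma 3 gives $V_J+Q^J\simeq\tilde B^TG^{(J)}\tilde B$, and the law of the right side is exactly $O(k)$-invariant. By (3), $s(G_J)=-s(V_J+Q^J)$. Since $G_J$ is tight, the first claim follows.

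For the second, fix $M$. Replace each $b_a$ by a vector whose core entries equal $\pm M^{-1/2}$ with probability $M/(2N)$ each, and whose other entries are zero. These are $(1/M)$-probes, so the cost in Lemma 3 is $KM^{-1/2}+o(1)$. Their support sizes $M_a$ are asymptotically Poisson with mean $M$.

With probability tending to one, the supports are disjoint and avoid $j_{c+1},\dots,j_k$. Condition on this event, on the sizes, and on the signs, listing each support in random order. All the indices involved then form a uniformly random tuple $J'$ of distinct core indices. If every $M_a$ is positive, then

$$B^TGB=\Lambda O^TG_{J'}O\Lambda,\qquad\Lambda=\operatorname{diag}\big(\sqrt{M_1/M},\dots,\sqrt{M_c/M},1,\dots,1\big),$$

where $O$ is a fixed matrix with orthonormal columns. By the first claim, $O^TG_{J'}O\simeq G_{J_k}$. Let $n\to\infty$ and then $M\to\infty$, so that $\Lambda\to1$ in probability. □

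**Lemma 5.** (Special unitary symmetry.) *For $k\ge2$, every subsequential limit $\mathbf S$ of $s(G_{J_k})$ is $SU(k)$-invariant.*

*Proof.* By Lemma 4, $\mathbf S$ is $O(k)$-invariant. Let $w$ be column $j_1$ of $\mathbf W$ without its diagonal entry, let $B=(w,e_{j_2},\dots,e_{j_k})$, and put

$$Z=B^TG^{(j_1)}B+(v_{j_1}+z-\mathbf W_{j_1j_1})\,e_1e_1^T.$$

The last term tends to zero in probability. Lemma 4, applied to $\mathbf H^{(j_1)}$ conditionally on $j_1$, shows that $Z$ is also asymptotically $O(k)$-invariant. For $a,b\ge2$, the Schur complement formula gives

$$G_{j_1j_1}=-\frac1{Z_{11}},\qquad G_{j_1j_a}=\frac{Z_{1a}}{Z_{11}},\qquad G_{j_aj_b}=Z_{ab}-\frac{Z_{a1}Z_{1b}}{Z_{11}}.$$

In other words, the graph of $G_{J_k}$ is obtained from that of $Z$ by $(p_1,q_1)\mapsto(-q_1,p_1)$. This is (4) for $\Theta=\operatorname{diag}(-\mathrm i,1,\dots,1)$. Consequently $\mathbf S$ is invariant under $\Theta O(k)\Theta^{-1}$ as well.

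The stabilizer of its law is a closed subgroup of $U(k)$. Its Lie algebra contains the real antisymmetric matrices, and also

$$\Theta(e_1e_2^T-e_2e_1^T)\Theta^{-1}=-\mathrm i(e_1e_2^T+e_2e_1^T).$$

The orthogonal conjugates of $e_1e_2^T+e_2e_1^T$ span the traceless real symmetric matrices. So the Lie algebra contains $\mathfrak{su}(k)$. □

### 2.4. Identifying the resolvent

Let $x_l$ be the eigenvalues of $N\mathbf H$, with real orthonormal eigenvectors $u_l$, and let $x_*=\min_l|x_l|$.

**Theorem 2.** (Cauchy blocks.) *For an admissible sequence, $\lim_{\eta\to0}\limsup_n\mathbb P\{x_*\le\eta\}=0$, and $(\mathbf H^{-1})_{J_k}\to\mathbf C_k$ in law.*

*Proof.* It suffices to find, within any subsequence, a further one along which both claims hold. Split

$$[(\mathbf H-\zeta/N)^{-1}]_{J_k}=\sum_l\frac{Nu_l(J_k)u_l(J_k)^T}{x_l-\zeta}$$

according to whether $|x_l|\le1$. The first part has at most $2\operatorname{Im}m(1)$ poles, with residues bounded by $2\|G_{J_k}(1)\|$. The second part is analytic off $\{x\in\mathbb R:|x|\ge1\}$. On compact subsets of that domain it is bounded by $K\|G_{J_k}(1)\|$, because $|(x-\zeta)^{-1}-(x-\mathrm i)^{-1}|\le K/(1+x^2)$ for $|x|>1$.

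By Lemma 1 and Montel's theorem, all these data converge in law along a subsequence, jointly in $k$. We obtain functions $Z_k(\zeta)$, each a corner of the next, that are meromorphic near $0$ and real symmetric on the real axis there. For every $\eta>0$, $G_{J_k}(\eta)\to Z_k(\mathrm i\eta)$ in law.

The function $s(Z_k(\zeta))$ is meromorphic near $0$ and unitary on the real axis, so it is analytic at $0$. Its value at $0$ is $SU(k)$-invariant, by Lemma 5 and the limit $\eta\to0$. The first claim of Lemma 2 now shows that $Z_k$ is almost surely analytic at $0$. Since $Z_k(0)$ is a corner of $Z_M(0)$ for every $M\ge k$, the second claim shows that $Z_k(0)$ has the law of $\mathbf C_k$.

By Lemma 1 and (2),

$$\mathbb P\{x_*\le\eta\}\le2\eta\,\mathbb E\operatorname{Im}m(\eta)\longrightarrow2\eta\,\mathbb E\operatorname{Im}Z_1(\mathrm i\eta).$$

As $\eta\to0$, the right side tends to zero by dominated convergence, because $\eta\operatorname{Im}Z_1(\mathrm i\eta)\le\operatorname{Im}Z_1(\mathrm i)$ for $\eta\le1$. Finally, the spectral decomposition gives

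$$|(\mathbf H^{-1})_{ab}-G_{ab}(\eta)|\le\eta\,(1+x_*^{-2})\big(\operatorname{Im}G_{aa}(1)\operatorname{Im}G_{bb}(1)\big)^{1/2}.$$

Let $n\to\infty$ and then $\eta\to0$. □

For the rest of Section 2 we take $\eta=1$.

**Theorem 3.** (All rows look alike.) *There are random matrices $\mathbf L_k$, whose laws depend only on $k$, such that $\Gamma_I\to\mathbf L_k$ in law for every admissible sequence and every deterministic sequence of $k$-tuples $I$ of distinct indices in $[n]$.*

*Proof.* We first treat $G_{J_k}$, by moving the imaginary part of the spectral parameter onto the sample $\mathcal M=\{j_{k+1},\dots,j_{k+M}\}$. Let $P$ be the coordinate projection onto $\mathcal M$, and put

$$\Delta=\frac{\mathrm iP}M-\frac{\mathrm i}N,\qquad\mu_a=\frac1N+\frac{1_{\mathcal M}(a)}M+1_{J_k}(a),\qquad\|F\|_\mu^2=\sum_{a,b}\mu_a\mu_b|F_{ab}|^2.$$

Lemma 1 gives $\mathbb E\|G\|_\mu^2\le K$. Moreover,

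$$-\mathrm i(G\Delta G)_{ab}=\frac1M\sum_{j\in\mathcal M}G_{aj}G_{jb}-\frac1N\sum_{j=1}^nG_{aj}G_{jb}.$$

Up to the terms outside the core and the factor $|\mathcal C|/N$, this is a sample mean minus a population mean. Its $L^2$ norm is thus at most $(KM^{-1/2}+o(1))(\langle v_a\rangle\langle v_b\rangle)^{-1/2}$. The same holds when $a$ or $b$ is a sampled index, since conditioning on these fixes at most two terms of the sample. Hence $\mathbb E\|G\Delta G\|_\mu^2\le K/M+o(1)$.

On $\ell^2(\mu)$, an operator $F\Delta$ has norm at most $\|F\|_\mu$. On the event $\|G\Delta G\|_\mu\le1/2$, the matrix $G'=(\mathbf H-\mathrm iP/M)^{-1}$ exists and

$$G'-G=(1+G\Delta)(1-G\Delta G\Delta)^{-1}G\Delta G.$$

Therefore

$$|(G'-G)_{ab}|\le2(1+\|G\|_\mu)\|G\Delta G\|_\mu,\qquad a,b\in J_k.\tag{5}$$

With $Z=(\mathbf H^{-1})_{J_{k+M}}$, we have $G'_{J_{k+M}}=(1-\mathrm iZP/M)^{-1}Z$. This is continuous in the real symmetric matrix $Z$, since $ZP$ has real spectrum. By Theorem 2, $G'_{J_k}$ converges in law to

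$$\mathbf L_{k,M}=\big[(1-\mathrm i\mathbf C_{k+M}P/M)^{-1}\mathbf C_{k+M}\big]_{[k]}.$$

By (5), these laws form a Cauchy sequence in the Prokhorov metric as $M\to\infty$, and their limit $\mathbf L_k$ is also the limit of $G_{J_k}$.

The graph of $\mathbf L_{k,M}$ is obtained from that of $\mathbf C_{k+M}$ by imposing $q_j=\mathrm ip_j/M$ for $j>k$ and discarding those coordinates. This operation commutes with (4) for $U\oplus1$, $U\in U(k)$. Since the COE is $U(k+M)$-invariant, $s(\mathbf L_{k,M})$ is $U(k)$-invariant, and so is $s(\mathbf L_k)$.

Now let $I$ be deterministic. Lemma 4 for $\mathbf H^{(I)}$, with $c=k$, gives $Q^I\to\mathbf L_k$. If $p=Q^Iq$, then (3) gives

$$\Gamma_I\langle V_I\rangle^{-1}(p+V_Iq)=\langle V_I\rangle^{-1}(V_Ip-q).\tag{6}$$

So $s(\Gamma_I)=Us(Q^I)U^T$ for the deterministic unitary matrix $U=\langle V_I\rangle^{-1}(V_I-\mathrm i)$. The compactness of $U(k)$ and the invariance of $s(\mathbf L_k)$ finish the proof. □

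### 2.5. Weighted determinants

For $r\in\mathbb C^n$, let $F(r)=\det(1-\operatorname{diag}(r)\Gamma)$. Given $y\in\mathbb C^n$, put $\hat y_j=y_j-\mathrm i/N$. Substituting $G=\langle V\rangle^{-1}(\Gamma-V)\langle V\rangle^{-1}$ into $\det(1-(\operatorname{diag}\hat y-V)G)$ gives

$$\det(\mathbf W-\operatorname{diag}y)=\det(\mathbf H-\mathrm i/N)\prod_j\frac{1+v_j\hat y_j}{1+v_j^2}\;F(r),\qquad r_j=\frac{\hat y_j-v_j}{1+v_j\hat y_j}.\tag{7}$$

The inequality $\log|1-\omega|\le-\operatorname{Re}\omega+|\omega|^2/2$, and Schur's bound on the eigenvalues by the Hilbert–Schmidt norm, give

$$\log|F(r)|\le\sum_j|r_j||\Gamma_{jj}|+\frac12\sum_{j,l}|r_j||r_l||\Gamma_{jl}|^2.\tag{8}$$

We now combine tightness with convergence of Taylor coefficients, a scheme used for characteristic polynomials in [4]. Vectors are padded with zeros.

**Proposition 1.** (Only the large weights and the total weight matter.) *Let $\mathcal D$ be $\mathbb C$ or $\mathbb C^*$. Suppose that on each compact subset of $\mathcal D$, for large $n$, the deterministic vectors $r^{(n)}(\zeta)$ are analytic and $\sum_j\sup_\zeta|r_j^{(n)}(\zeta)|$ is bounded. Suppose that, after relabelling the indices, for every $\zeta\in\mathcal D$,*

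$$\|r^{(n)}(\zeta)-r^\infty(\zeta)\|_\infty\to0,\qquad\sum_jr_j^{(n)}(\zeta)\to\tau(\zeta).$$

*Then, for an admissible sequence, $F(r^{(n)}(\cdot))$ converges in law to a random analytic function on $\mathcal D$ whose law depends only on $(r^\infty,\tau)$.*

*Proof.* Expand $F(tr)=\sum_p(-t)^pF_p(r)$, where $F_p(r)=\sum_{|I|=p}\det\Gamma_I\prod_{j\in I}r_j$. By Theorem 3 and Lemma 1,

$$\mathbb E\{\det\Gamma_I\,\overline{\det\Gamma_{I'}}\}=c_{p,|I\cap I'|}+o(1),$$

uniformly over sets $I,I'$ of size $p$. Let $r,r'$ lie in a fixed $\ell^1$ ball. By inclusion–exclusion over coinciding indices, $\mathbb EF_p(r)\overline{F_p(r')}$ equals, up to $o(1)$, a fixed polynomial in the sums $\sum_jr_j^a(\bar r'_j)^b$ with $a+b\ge1$.

Suppose that $\|r-r'\|_\infty+|\sum_j(r_j-r_j')|\le\epsilon$. Replacing either vector by the other changes each of these sums by $O(\epsilon)$. Hence

$$\mathbb E|F_p(r)-F_p(r')|^2\le K_p\,\epsilon+o(1).$$

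Also $|F_p(r)|\le2^{-p}\sup_{|t|=2}|F(tr)|$, and the supremum is tight by (8). It follows that $F(r)-F(r')\to0$ in probability as $n\to\infty$ and then $\epsilon\to0$, uniformly over such pairs.

By Fatou's lemma, $r^\infty(\zeta)\in\ell^1$. Let $r^{[k]}$ consist of $r_1^\infty,\dots,r_k^\infty$, followed by $k$ equal entries chosen to make the total sum $\tau$. The preceding paragraph shows that $F(r^{(n)}(\zeta))-F(r^{[k]}(\zeta))\to0$ in probability as $n\to\infty$ and then $k\to\infty$. For fixed $k$, Theorem 3 gives

$$F(r^{[k]}(\cdot))\to\det\big(1-\operatorname{diag}(r^{[k]}(\cdot))\,\mathbf L_{2k}\big).$$

By completeness of the Prokhorov metric, the finite-dimensional distributions of $F(r^{(n)}(\cdot))$ converge to limits that depend only on $(r^\infty,\tau)$. Tightness follows from (8) and Montel's theorem. □

**Remark 1.** We also need the potential $v_j=0$ on $\mathcal C$ and $v_j=+\infty$ off $\mathcal C$. Put $v_j=v$ off $\mathcal C$ and let $v\to\infty$ with $n$ fixed. By (6) with $I=[n]$, the matrix $\Gamma$ converges, because $\mathbf W_{\mathcal C}-z$ is invertible. Every choice $v=v_n\ge n$ is admissible, so the limiting $\Gamma$ inherits the moment bounds of Lemma 1 and the conclusion of Theorem 3. Proposition 1 uses nothing else, so it remains valid. Formula (7) becomes

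$$\det(\mathbf W-\operatorname{diag}y)=\det(\mathbf W_{\mathcal C}-\mathrm i/N)\prod_{j\notin\mathcal C}(-\hat y_j)\;F(r),\qquad r_j=\begin{cases}\hat y_j,&j\in\mathcal C,\\-1/\hat y_j,&j\notin\mathcal C.\end{cases}\tag{9}$$

### 2.6. From determinants to eigenvalues

*Step 1: convergence.* Let $\kappa_n$ be bounded and $\rho_n\to\rho$. Choose $c>0$ different from every parameter $t_j$ of $\rho$, and let $\mathcal C=\{j:t_{n,j}>c\}$. This set differs from $[N]$ in boundedly many indices. Use (9) with $y_j=\zeta/t_{n,j}$, and write $f_n(\zeta)=F(r)$. Locally uniformly on $\mathbb C^*$,

$$r_j=\frac{\zeta}{t_{n,j}}-\frac{\mathrm i}N\quad(j\in\mathcal C),\qquad r_j=-\big(1+O(1/N)\big)\frac{t_{n,j}}\zeta\quad(j\notin\mathcal C).$$

By Appendix A, Proposition 1 applies. The entries of $r^\infty$ are $\zeta/t_j$ for $t_j>c$ and $-t_j/\zeta$ for $t_j<c$, and

$$\tau(\zeta)=\gamma\zeta-\gamma'/\zeta+\sum_jr_j^\infty(\zeta)-\mathrm i.$$

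So $f_n\to f$, where the law of $f$ depends only on $(\rho,c)$.

We must exclude $f\equiv0$. If the other coordinates of $y$ lie in the upper half-plane, the ratio of $\det(\mathbf W-\operatorname{diag}y)$ to its minor without $j$ is $-(y_j+q)$, with $\operatorname{Im}q\ge0$. For $y_j=\mathrm ia$, its modulus is at least $a$ and is nondecreasing in $a\ge0$. At $\zeta=\mathrm i$, apply the first fact to the indices off $\mathcal C$ and then the second to those in $\mathcal C$. For large $n$, this gives

$$|f_n(\mathrm i)|\ge d_n:=\frac{|\det\mathbf W_{\mathcal C}|}{|\det(\mathbf W_{\mathcal C}-\mathrm i/N)|}=\prod_l(1+x_l^{-2})^{-1/2}.\tag{10}$$

Here and in Step 3, $x_l$, $x_*$ and $m$ refer to the admissible matrix $\mathbf W_{\mathcal C}$. Since $-2\log d_n\le(1+x_*^{-2})\operatorname{Im}m$, Theorem 2 shows that $f(\mathrm i)\ne0$ almost surely.

By (1) and Hurwitz's theorem, the points $\lambda_l/E$ converge in law on $\mathbb R^*$ to the zeros of $f$. These points do not involve $c$, so their limit depends only on $\rho$. Call it $\boldsymbol\Xi_\rho$.

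If $N=n$, choose $c$ so small that $\mathcal C=[n]$. We may then take $\mathcal D=\mathbb C$, and $|f_n(0)|=d_n$. This gives convergence on $\mathbb R$, with no limiting point at $0$.

Every $\rho\in\mathcal P$ occurs. Indeed, take elementary functions converging to $\rho$, and append to the $k$-th one $k$ parameters equal to $k^2$. Use the resulting parameters as the $\sigma_j$, let $N$ count those that are at least $1$, set $E=\sqrt{N/n}$, and take Gaussian entries. Then $\kappa_n\le2\pi\rho_n(1)$ and $\rho_n\to\rho$.

*Step 2: identification.* Suppose that $\rho^{(k)}\to\rho$ in $\mathcal P$. For each $k$, choose a Gaussian model as above with $N\ge k$, whose function is within $1/k$ of $\rho^{(k)}$ and whose point process is within $1/k$ of $\boldsymbol\Xi_{\rho^{(k)}}$, in fixed metrics. Step 1 applies to this diagonal sequence and proves continuity.

For elementary $\rho$, take $N=n$ and Gaussian entries. Assign $t_1,\dots,t_k$ to a set $I$ of indices and $n^2$ to the others. By Proposition 1, setting $y_j=0$ off $I$ does not change the limit. After this change,

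$$f_n(\zeta)=f_n(0)\det\big(1-\zeta T^{-1}(\mathbf W^{-1})_I\big).$$

By exchangeability and Theorem 2, the zeros converge to the eigenvalues of $T^{1/2}\mathbf C_k^{-1}T^{1/2}$. The matrices $\mathbf C_k^{-1}$ and $\mathbf C_k$ have the same law, because $s(C^{-1})=-\overline{s(C)}$.

In particular, let $t_1=\dots=t_k=k$. The points are $k\tan(\phi_j/2)$, where the $\phi_j$ are the eigenangles of the COE matrix $-s(\mathbf C_k)$. Letting $k\to\infty$ and using continuity gives $\boldsymbol\Xi_{1/\pi}=\mathrm{Sine}_1$.

*Step 3: intensity.* Let $\rho$ be elementary, $\mathbf S=s(\mathbf C_k)$ and $\operatorname{Im}\zeta<0$. The function $w\mapsto\operatorname{tr}(T^{1/2}s^{-1}(w\mathbf S)T^{1/2}-\zeta)^{-1}$ is bounded and analytic in the unit disc. Since $e^{\mathrm i\phi}\mathbf S$ has the law of $\mathbf S$, the mean value property yields

$$\mathbb E\operatorname{tr}(T^{1/2}\mathbf C_kT^{1/2}-\zeta)^{-1}=\sum_j\frac1{\mathrm it_j-\zeta}=\int\frac{\rho(x)\,dx}{x-\zeta}.$$

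So the intensity is $\rho$.

For general $\rho$, take elementary $\rho^{(k)}\to\rho$, and let $f^{(k)}$ be the limits from Step 1 with a common $c$. It suffices to prove that the number of points in a compact set $\mathcal K\subset\mathbb R^*$ is uniformly integrable in $k$. Let $\mathcal A$ be a closed annulus in $\mathbb C^*$ containing $\mathcal K\cup\{\mathrm i\}$ in its interior. By the Poisson–Jensen formula, that number is at most

$$K\big(\log^+\sup\nolimits_{\mathcal A}|f^{(k)}|+\log^-|f^{(k)}(\mathrm i)|\big).$$

The first term is bounded in $L^2$, uniformly in $k$, by (8), since the limiting moments of the entries of $\Gamma$ are those of $\mathbf L_2$. For the second term, (10) gives

$$-\log d_n\le\frac12\sum_{|x_l|\le1}\log(1+x_l^{-2})+\operatorname{Im}m.$$

Steps 1 and 2, for constant $\Psi_n$, show that the $x_l$ converge to $\mathrm{Sine}_1$ on $\mathbb R$. The sum therefore converges in law to one fixed integrable variable. Also $\limsup_n\|m\|_2\le\|\mathbf L_1\|_2$. The variables $\log^-|f^{(k)}(\mathrm i)|$ thus have a common integrable tail bound, which proves (a).

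If $\kappa_n$ is bounded, then $(\rho_n)$ is relatively compact in $\mathcal P$, because $\pi\rho_n(1)\le\kappa_n$. Distinct limit points give processes with distinct intensities. This proves the converse in (b).

*Step 4: the sine regime.* Under the hypotheses of (c), the potential $v_j=1/t_{n,j}$ is admissible with core $[N]$. Put $\ell=\pi\rho_n(1)=\sum_jv_j/(1+v_j^2)$, and use (7) with $y_j=v_j(1+\zeta/\ell)$. Uniformly in $j$ and locally uniformly in $\zeta\in\mathbb C$, the factors $1+v_j\hat y_j$ equal $(1+o(1))(1+v_j^2)$, and

$$r_j=(1+o(1))\,\frac{\zeta v_j/\ell-\mathrm i/N}{1+v_j^2}.$$

So $r^\infty=0$ and $\tau(\zeta)=\zeta-\mathrm i$. These are the data of Step 1 for $N=n$, $\sigma_j\equiv1$ and $E=1/n$. By Proposition 1, the limiting function is the same, and its zeros form $\mathrm{Sine}_1$. This completes the proof of Theorem 1. □

## 3. Local statistics from the variance pattern

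Assumptions 1 to 3 are in force throughout this section.

### 3.1. The origin, for an arbitrary pattern

Let $h_n=\sum_j\sigma_j^{-1}$. Let $\alpha_{n,1}\ge\alpha_{n,2}\ge\dots$ be the numbers $\sigma_j^{-1}/h_n$ in decreasing order, followed by zeros.

**Corollary 1.** (All limits at the origin.) *The points $h_n\lambda_l$ converge in law on $\mathbb R$ if and only if $\alpha_j=\lim_n\alpha_{n,j}$ exists for every $j$. The limit is $\boldsymbol\Xi_\rho$, with*

$$\rho(x)=\frac1\pi\Big(1-\sum_j\alpha_j+\sum_j\frac{\alpha_j}{1+\alpha_j^2x^2}\Big).$$

*In particular, these points converge to $\mathrm{Sine}_1$ if and only if $\max_j\sigma_j^{-1}=o\big(\sum_j\sigma_j^{-1}\big)$.*

*Proof.* Take $N=n$ and $E=1/h_n$, so that $\kappa_n=1$. Then

$$\pi\rho_n(x)=1-\sum_j\frac{\alpha_{n,j}^3x^2}{1+\alpha_{n,j}^2x^2}.$$

Since $\alpha_{n,j}\le1/j$, convergence of the weights implies $\rho_n\to\rho$. The converse follows by compactness, because $\rho$ determines the $\alpha_j$. Apply Theorem 1. □

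Thus $\sigma_1/\sigma_n=o(n)$ guarantees sine statistics at the origin, and this order is sharp. If $\sigma_n=1/n$ and all other $\sigma_j$ equal $1$, the limiting intensity is $\frac1{2\pi}\big(1+\frac4{4+x^2}\big)$. All power means of this pattern tend to $1$, so the limiting moment formula of [19] cannot distinguish it from the constant pattern.

For the power law $\{\sigma_j\}=\{(j/n)^p:j\in[n]\}$ with $p\ge0$, the limit is $\mathrm{Sine}_1$ exactly when $p\le1$. For $p>1$, it has $\alpha_j=j^{-p}/\sum_ll^{-p}$.

### 3.2. The bulk of an exponential pattern

**Corollary 2.** (A transition in the bulk.) *Let $\sigma_j=e^{-j\delta_n}$ with $\delta_n>0$, let $N\to\infty$, and put $E=\sigma_N\sqrt{N/n}$.*

*(i) If $\delta_n\to0$ and $N\delta_n\to\infty$, the points $\pi\rho_n(1)(\lambda_l/E-1)$ converge in law to $\mathrm{Sine}_1$.*

*(ii) If $\delta_n\to\delta\in(0,\infty)$ and $n-N\to\infty$, the points $\lambda_l/E$ converge in law on $\mathbb R^*$ to the process $\boldsymbol\Xi_\rho$ with $\gamma=\gamma'=0$ and $\{t_j\}=\{e^{j\delta}:j\in\mathbb Z\}$. Its law is invariant under multiplication by $e^\delta$. In the variable $u=\log x$, its positive points have intensity*

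$$\frac1{2\pi}\sum_{j\in\mathbb Z}\frac1{\cosh(u-j\delta)}=\frac1{2\delta}\sum_{l\in\mathbb Z}\frac{\cos(2\pi lu/\delta)}{\cosh(\pi^2l/\delta)}.$$

*(iii) If $\delta_n\to\infty$, the points $\lambda_l/E$ converge in law on $\mathbb R^*$ to a single standard Cauchy point.*

*Proof.* Here $t_{n,j}=e^{(N-j)\delta_n}$ and $\kappa_n\le2/(1-e^{-\delta_n})$. In case (i), $\kappa_n=o(N)$ and $\rho_n(1)\to\infty$, so Theorem 1(c) applies. In the other cases Theorem 1(b) applies, with parameters $\{e^{j\delta}\}$ and $\{1\}$ respectively. Dilating $\boldsymbol\Xi_\rho$ dilates its parameters $t_j$, by the elementary case and continuity. The two forms of the intensity agree by Poisson summation. □

## 4. Conclusions

For real symmetric matrices with rank-one variances and bounded standardized moments, we have found every limit of the eigenvalue process at the origin on the scale $1/h_n$. We have also found the limits at energies with $N\to\infty$ and either $\kappa_n=O(1)$, or $\kappa_n=o(N)$ and $\rho_n(1)\to\infty$. These limits form the closure of the spectra of the weighted Cauchy matrices $T^{1/2}\mathbf C_kT^{1/2}$, and within this family the intensity determines the law. We have not treated energies with $\kappa_n$ of order $N$, such as the nonzero bulk energies of the nondegenerate patterns in [2], or the top eigenvalues of a graded matrix, where $N$ stays bounded. The argument gives no rate of convergence.

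## Appendix A. Modes of convergence and the class $\mathcal P$

Point processes carry the vague topology, and points are counted with multiplicity. Analytic functions carry the topology of uniform convergence on compact sets. By Hurwitz's theorem, the zero-counting measure is continuous at every function that is not identically zero.

To $\rho\in\mathcal P$, attach the finite measure

$$\nu=\gamma\delta_\infty+\gamma'\delta_0+\sum_j\frac{t_j}{1+t_j^2}\,\delta_{t_j}\quad\text{on }[0,\infty],\qquad\text{so that}\qquad\pi\rho(x)=\int\frac{1+t^2}{x^2+t^2}\,\nu(dt).$$

Its mass is $\pi\rho(1)$, and Stieltjes inversion in the variable $x^2$ recovers $\nu$ from $\rho$. The kernel is continuous on the compact space $[0,\infty]$. Pointwise convergence of a sequence in $\mathcal P$ is therefore equivalent to weak convergence of the measures, and it is locally uniform on $\mathbb R^*$.

Under weak convergence, the counting measures of the parameters converge vaguely on $(0,\infty)$, so the limit again has the displayed form. Hence the sets $\{\rho\in\mathcal P:\rho(1)\le K\}$ are compact.

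If $\rho_n\to\rho$, the $t_{n,j}$ can be labelled so that each parameter of $\rho$ is the limit of one of them, while the others approach $\{0,\infty\}$ uniformly. If $c>0$ is not a parameter of $\rho$, weak convergence also gives

$$\sum_{t_{n,j}>c}\frac1{t_{n,j}}\to\gamma+\sum_{t_j>c}\frac1{t_j},\qquad\sum_{t_{n,j}\le c}t_{n,j}\to\gamma'+\sum_{t_j<c}t_j.$$

To approximate $\rho$ by elementary functions, truncate the sum, replace a nonzero $\gamma$ by $k$ parameters equal to $k/\gamma$, and replace a nonzero $\gamma'$ by $k$ parameters equal to $\gamma'/k$.

## Appendix B. Moments at the microscopic scale

We prove Lemma 1 by descending through dyadic scales, in the spirit of [7]. We use three standard facts.

1. If $g$ is the Stieltjes transform of a positive measure, then $|g'(z)|\le\operatorname{Im}g(z)/\operatorname{Im}z$. So $|g|$ and $\operatorname{Im}g$ change by a factor of at most $a$ when $\eta$ changes by a factor $a\ge1$.
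2. We have $|m-m^{(j)}|\le1/\eta$.
3. If $\mathbf x$ has independent standardized entries with bounded moments and $F$ is deterministic, then $\|\mathbf x^TF\mathbf x-\operatorname{tr}F\|_p\le K_p\|F\|_{\mathrm{HS}}$ [3, Lemma B.26].

Write $Q^j=Q^{\{j\}}=\omega+Y_j$ with $\omega=z+m$, so that $G_{jj}=-(v_j+\omega+Y_j)^{-1}$. Let $\eta\ge1$. We have $N^{-2}\|G^{(j)}\|_{\mathrm{HS}}^2=\operatorname{Im}m^{(j)}/\eta$, and $|m|\le3$ implies $|m^{(j)}|\le4$. Conditioning on the minor gives

$$\|Y_j1_{\{|m|\le3\}}\|_p\le K_p(N^{-1/2}+\eta^{-1/2}).\tag{11}$$

Let $m_0$ be the root of $m_0^2+zm_0+1=0$ in the upper half-plane. It is purely imaginary, with $|m_0|\le1$ and $\operatorname{Im}(z+m_0)\ge1$. For $\eta\in\{1,2,4,\dots\}$, let $\mathcal G_\eta$ be the event that $|m-m_0|\le1/4$ at every dyadic scale $\eta'\ge\eta$. This event is certain when $\eta\ge8\max(n,N)$.

On $\mathcal G_{2\eta}$, fact 1 gives $|m|\le5/2$ and $\operatorname{Im}\omega\ge3/8$ at all dyadic scales $\eta'\ge\eta$. At such a scale, $|G_{jj}|>8$ forces $|Y_j|>1/4$. It also forces $\eta'<N$, since $|G_{jj}|\le N/\eta'$. By (11), for every $p$,

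$$\mathbb P\{\mathcal G_{2\eta},\ |G_{jj}(\eta')|>8\}\le K_p\,\eta'^{-p}.\tag{12}$$

Since $|G_{jj}(\eta)|\le2^l|G_{jj}(2^l\eta)|$, it follows that $\|G_{jj}(\eta)1_{\mathcal G_{2\eta}}\|_p\le K_p\min(1,N/\eta)$.

At scale $\eta$, on the event $\mathcal G_{2\eta}$, we have $|v_j+\omega|\ge\langle v_j\rangle/K$ and

$$G_{jj}=-\frac1{v_j+\omega}-\frac{Y_jG_{jj}}{v_j+\omega}.$$

Summing over $j$ and using (2) and (11) gives

$$|m+\omega^{-1}|\le o(1)+\mathcal E,\qquad\|\mathcal E1_{\mathcal G_{2\eta}}\|_p\le K_p\,\eta^{-1/2},$$

where the $o(1)$ is deterministic and uniform in $\eta$. Furthermore, $m+\omega^{-1}=(m-m_0)(\omega+m_0)/\omega$ and $|\omega+m_0|\ge|\omega|$. So $|m-m_0|\le|m+\omega^{-1}|$.

For large $n$, we conclude that $\mathbb P\{\mathcal G_{2\eta}\setminus\mathcal G_\eta\}\le K_p\eta^{-p}$ for every $p$. Summing over scales gives $\mathbb P\{\mathcal G_\eta^c\}\le K_p\eta^{-p}$. With (12) and fact 1, this yields

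$$\mathbb P\{|m(1)|>2\eta\}+\mathbb P\{|G_{jj}(1)|>8\eta\}\le K_p\,\eta^{-p}.$$

Hence $m$ and $G_{jj}$ have bounded moments at $\eta=1$, and by fact 1 at every fixed $\eta>0$. The same holds for minors. By fact 3, the entries of $Q^I$ have bounded moments for $|I|\le2$. Finally, (3) gives, for $j\ne l$,

$$v_jG_{jj}=-1-Q^jG_{jj},\qquad\Gamma_{jj}=G_{jj}-Q^jv_jG_{jj},\qquad\Gamma_{jl}=\langle v_j\rangle G_{jj}\,\langle v_l\rangle G^{(j)}_{ll}\,Q^{\{j,l\}}_{jl}.$$

The first identity bounds the moments of $\langle v_j\rangle G_{jj}$. The other two then bound those of $\Gamma$, and hence those of $\langle v_j\rangle\langle v_l\rangle G_{jl}$ for $j\ne l$. □

## References

[1] M. Aizenman and S. Warzel. On the ubiquity of the Cauchy distribution in spectral problems. *Probab. Theory Related Fields* 163 (2015).

[2] O. Ajanki, L. Erdős and T. Krüger. Universality for general Wigner-type matrices. *Probab. Theory Related Fields* 169 (2017).

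[3] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edn. Springer, 2010.

[4] C. Bordenave, D. Chafaï and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182 (2022).

[5] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin. Fixed energy universality for generalized Wigner matrices. *Comm. Pure Appl. Math.* 69 (2016).

[6] P. W. Brouwer. Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads. *Phys. Rev. B* 51 (1995).

[7] C. Cacciapuoti, A. Maltsev and B. Schlein. Bounds for the Stieltjes transform and the density of states of Wigner matrices. *Probab. Theory Related Fields* 163 (2015).

[8] M. Ebke and T. Krüger. Universal scaling limits at the spectral singularity of structured random matrices. arXiv:2511.19308.

[9] Y. V. Fyodorov, B. A. Khoruzhenko and A. Nock. Universal K-matrix distribution in β = 2 ensembles of random matrices. *J. Phys. A* 46 (2013).

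[10] C. E. Häggblom. Ultra-hard-edge universality under deterministic preconditioning. arXiv:2610.31143.

[11] Y. He, J. Huang and X. Wang. Bulk universality of random regular graphs. arXiv:2610.08127.

[12] L. K. Hua. *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. American Mathematical Society, 1963.

[13] J. Huang. Eigenvalues for the minors of Wigner matrices. arXiv:1907.10214.

[14] R. Killip and M. Stoiciu. Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles. *Duke Math. J.* 146 (2009).

[15] T. Krüger and D. Renfrew. Singularity degree of structured random matrices. arXiv:2108.08811.

[16] J. Najnudel and B. Virág. The bead process for beta ensembles. *Probab. Theory Related Fields* 179 (2021).

[17] Yu. A. Neretin. Hua-type integrals over unitary groups and over projective limits of unitary groups. *Duke Math. J.* 114 (2002).

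[18] C. E. Porter and N. Rosenzweig. Statistical properties of atomic and nuclear spectra. *Ann. Acad. Sci. Fenn. Ser. A VI* 44 (1960).

[19] V. M. Preciado and M. A. Rahimian. Spectral moments of random matrices with a rank-one pattern of variances. arXiv:1409.5396.
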